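# The Eastin–Knill theorem is robust for finite gate sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Eastin–Knill theorem says that no finite-dimensional code detecting single-site errors has a universal set of transversal gates. Its known quantitative versions assume either that the gates are exact or that they belong to a continuous symmetry. They leave open whether a finite set, such as Hadamard and $T$, could be transversal up to an exponentially small error. Here we show that it cannot. Fix the local dimension and a finite universal gate set, and implement each gate by an arbitrary product unitary, measuring its error before any recovery. In every $n$-site code of distance $d\ge2$, some gate then has infidelity at least $d/n$, up to a factor polylogarithmic in $n/d$. We construct qubit codes that match this bound up to that factor whenever $n/d$ exceeds an absolute constant. For approximate codes we prove trade-offs between gate infidelity and error correction accuracy. If the logical dimension exceeds the local dimension, the bound becomes inverse polylogarithmic in $n$. An inverse quasi-polynomial bound survives when the gates may also permute the sites. The proofs rest on short random gate sequences that rotate the logical system while moving each site, in mean square, by at most a comparable amount.

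## Introduction

A transversal gate acts separately on the sites of a quantum code and so does not spread errors. Eastin and Knill [1] proved that such gates cannot be universal in a finite-dimensional code that detects single-site errors. A computation needs only finite accuracy, however. The practical force of the theorem therefore depends on how closely its hypotheses can be approached. Errors exponentially small in the number of sites $n$ would be harmless, whereas inverse-polynomial errors would be a real obstruction.

Most work on this question keeps the gates exact and relaxes quantum error correction (QEC). Exact transversal gates generate a group whose closure also acts exactly, so universality makes the code covariant under a Lie group [3]. The accuracy of covariant codes is well understood [2–10]. For fixed logical and local dimensions, their inaccuracy under a single erasure is $\Omega(1/n)$.

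Liu and Zhou [11,12] relaxed the symmetry itself. They take a physical action $e^{-iH_S\theta}$ of $U(1)$ that approximately implements a logical rotation, and bound its error in terms of the physical charge $H_S$. They name two extensions as open: to $SU(d)$, which would settle the limits of universal transversal computation, and to discrete symmetries. More recent extensions of the Eastin–Knill theorem, to rotation angles [13] and to shallow circuits [14], again concern exact gates.

The case closest to quantum computation combines both of these extensions. One is given finitely many product unitaries, say one for Hadamard and one for $T$, each correct up to an error $\delta$. The closure argument now fails, because errors accumulate along long gate sequences. There is no given charge, and the single-site factors need not respect any relation among the logical gates. Compactness gives a positive lower bound for each $n$, but no rate. The difficulty is real: we will see that a qubit code of distance two can implement *every* rotation about one axis transversally with error $2^{-\Omega(n)}$.

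In this work we show that universal gate sets admit nothing of the kind when the local dimension is fixed. To our knowledge these are the first inverse-polynomial bounds in this setting. They hold for all encodings, including nonadditive and non-isometric ones. For one logical qubit in an exact qubit code they are optimal up to logarithmic factors.

Our main tool comes from the theory of word maps. Thom [15] constructed *almost laws*, which are words that are close to the identity on all tuples of unitaries of a given size; see also Chen [16]. We need more. The word must be short, and its value on the logical gates must be comparable in size to its value on any other tuple. We obtain this in mean square by a randomized construction.

## Results

### QEC setting: approximately transversal gate sets

Fix a logical dimension $K\ge2$, a local dimension $q\ge2$, and gates $g_1,\dots,g_r$ that generate a dense subgroup of $G=SU(K)$. Phases are irrelevant, so Hadamard and $T$ are an example. Constants may depend on these data and on the single-site noise channel below. They never depend on $n$, on the code or on the physical gates. Logarithms are to base 2, and $n\ge2$.

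A code is any channel $\mathcal E$ from $L=\mathbb C^K$ to $S=(\mathbb C^q)^{\otimes n}$. It has distance at least $d$ if the erasure of any $d-1$ sites is exactly correctable. As in Ref. [11], we use the purified distance $P=\sqrt{1-f^2}$, where $f$ is the root fidelity. For channels, $P$ is maximized over inputs entangled with a reference. The QEC inaccuracy under a noise channel $\mathcal N$ is

$$\varepsilon=\min_{\mathcal R}P(\mathcal R\circ\mathcal N\circ\mathcal E,\mathrm{id}).$$

Let $U_i=\bigotimes_{l=1}^nU_{i,l}$, for $i=1,\dots,r$, be arbitrary product unitaries. Write $\mathcal U_i$ and $\mathcal G_i$ for conjugation by $U_i$ and $g_i$. The gate error is

$$\delta=\max_{1\le i\le r}P(\mathcal U_i\circ\mathcal E,\ \mathcal E\circ\mathcal G_i),$$

and $\delta^2$ is the gate infidelity. This is the covariance violation of Ref. [11], tested on $r$ gates only. Leakage from the code counts as error. It has to count, since transversal gates followed by error correction can be universal [18].

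Fix a single-site channel $\mathcal N_1$ with Kraus operators $N_a$ such that the products $N_a^\dagger N_b$ span all $q\times q$ matrices. Erasure and depolarizing noise qualify. *Random local noise* applies $\mathcal N_1$ to one uniformly random site. *Independent noise* is $\mathcal N_1^{\otimes n}$.

### Universality vs. QEC

There are constants $c,\gamma>0$ for which the following three theorems hold for every code and every choice of product unitaries $U_i$.

**Theorem 1.** *Under random local noise and independent noise, respectively,*

$$\varepsilon+\delta^2\log^\gamma n\ \ge\ \frac cn,\qquad\qquad \varepsilon+\delta^2\log^\gamma n\ \ge\ \frac c{\sqrt n}.$$

**Theorem 2.** *If the code has distance at least $d\ge2$, then*

$$\delta^2\ \ge\ \frac{c\,d}{n\,\log^\gamma(2n/d)}.$$

**Theorem 3.** *If $K>q$, then for every noise channel, including the identity,*

$$\varepsilon+\delta^2\log^\gamma n\ \ge\ c.$$

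At $\delta=0$, Theorem 1 gives the known scalings for covariant codes. Theorem 2 shows that linear distance forces constant gate infidelity. It also shows that reaching infidelity $p$ takes at least $d/p$ sites, up to a power of $\log(1/p)$. Theorem 3 applies, for example, to a universal set on two logical qubits implemented by single-qubit unitaries.

We now explain the main ideas; the full proofs are in Methods. Let $F$ be the free group on letters $a_1,\dots,a_r$, and let $|w|$ be the length of a word $w$. The logical gates define a homomorphism $\rho_0:F\to G$ by $\rho_0(a_i)=g_i$. Each site defines a homomorphism $\varphi_l:F\to U(q)$ by $\varphi_l(a_i)=U_{i,l}$. Nothing is known about the $\varphi_l$, and the following statement controls all of them at once. Norms are operator norms.

**Proposition 4.** *There are a neighbourhood $\mathfrak B$ of $\rho_0$ in $\mathrm{Hom}(F,G)$ and constants $M,C,\beta$ with the following properties. Let $\rho\in\mathfrak B$ and $0<\eta\le\eta_0:=1/(20K)$.*

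*(a) There is a random word $w$, of length at most $C\log^\beta(1/\eta)$, such that always $\eta\le\|\rho(w)-I\|\le2\eta$, and*

$$\mathbb E\|\varphi(w)-I\|^2\le M\eta^2\quad\text{for every homomorphism }\varphi:F\to U(q).$$

*(b) If $K>q$, there is a random word with the same length bound such that always $\eta_0\le\|\rho(w)-I\|\le2\eta_0$, and $\mathbb E\|\varphi(w)-I\|\le\eta$ for every $\varphi$.*

The logarithms of the unitaries $\varphi_l(w)$ supply the missing charge. Their sum is a 1-local operator of norm $O(n\eta)$ that generates a logical rotation of size $\eta$. Since the charge is local, the environment can estimate it, and this conflicts with QEC.

One further step is needed to get the right power of $\delta$. Running $w$ can incur an error $|w|\delta$, which would hide the small rotation. We show that after replacing $\rho_0$ by a nearby $\rho$, the relevant expectation values are accurate to order $|w|^2\delta^2$.

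### From finite gate sets to continuous symmetry

The same method gives an approximate version of the closure argument. For continuous representations $\sigma_l:G\to U(q)$, let $\delta_{\rm global}$ be the maximum over $g\in G$ of the error with which $\bigotimes_l\sigma_l(g)$ implements $g$.

**Theorem 5.** *There are constants $C,b>0$ such that, for every code and every choice of product unitaries $U_i$, some continuous representations $\sigma_1,\dots,\sigma_n$ satisfy $\delta_{\rm global}\le Cn\,\delta^{\,b}$.*

No QEC assumption is made here. Superpolynomial accuracy on finitely many universal gates already forces a superpolynomially accurate on-site $SU(K)$ symmetry.

### Limitations on gates with permutations

Permuting the sites also does not spread errors, and allowing it changes the bounds by at most a quasi-polynomial factor.

**Theorem 6.** *Let $n\ge4$, and let each $U_i$ be a product unitary followed by a permutation of the sites. Then Theorems 1–3 hold with $\delta^2$ replaced by $\delta^2\exp(C\log^4n\,\log\log n)$, for a constant $C$.*

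### Concrete code examples

**Theorem 7.** *The following isometric codes exist, with each $g\in G$ applied as $g$ on some sites and as the identity on the others.*

*(a) For $q=K$ and all large $n$: distance at least 2 and $\delta_{\rm global}^2=O(1/n)$.*

*(b) For $q=K=2$, all $d\ge2$ and all $n\ge Cd$: distance at least $d$ and $\delta_{\rm global}^2\le Cd/n$. Here $C$ is an absolute constant.*

For $n\ge Cd$, let $\delta_*^2(n,d)$ be the least infidelity of transversal Hadamard and $T$ gates over all encodings of one qubit in $n$ qubits with distance at least $d$. Theorems 2 and 7 give

$$\frac{c\,d}{n\log^\gamma(2n/d)}\ \le\ \delta_*^2(n,d)\ \le\ \frac{Cd}n .$$

Universality cannot be weakened to density in $U(1)$. To see this, take a finite-group covariant code in the spirit of Ref. [2] and write its registers in binary:

$$|b\rangle\ \mapsto\ 2^{-m/2}\sum_{x=0}^{2^m-1}|x\rangle\,|b-x \bmod 2^m\rangle\,|f_{x,b}\rangle,\qquad b=0,1.$$

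The $|f_{x,b}\rangle$ are orthonormal states in a distance-two code on $O(m)$ further qubits. Every qubit of the first two registers is maximally mixed for every input, so the whole code has distance at least two.

On the first two registers, the map $|x,y\rangle\mapsto e^{2\pi ij(x+y)/2^m}|x,y\rangle$ is a product of single-qubit phase gates. It implements $\mathrm{diag}(1,e^{2\pi ij/2^m})$ exactly. Hence every $Z$ rotation is transversal with error $2^{-\Omega(n)}$. This does not contradict Ref. [11], because the charges involved are exponentially large.

## Discussion

For fixed local dimension, making both the code and a finite universal gate set approximate does not evade the Eastin–Knill theorem at subpolynomial cost. No continuous symmetry has to be assumed.

Several questions remain. Our constants, including $\gamma$, come from compactness and are not explicit. Some dependence on $q$ is necessary, since large sites allow accurate covariant codes at fixed $n$ [3]. We do not know whether the logarithms in Theorems 1–3 can be removed, or whether the loss in Theorem 6 can be made polynomial. We have also not shown that the dependence on $\delta$ is optimal under independent noise.

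## Methods

### Word method

**Preliminaries.** The *size* of a unitary $g$ is $\|g-I\|$. Size is subadditive and invariant under conjugation. With $[g,h]=ghg^{-1}h^{-1}$,

$$\|[g,h]-I\|=\|gh-hg\|\le2\|g-I\|\,\|h-I\|.\tag{1}$$

For homomorphisms of $F$, put $\mathrm{dist}(\varphi,\varphi')=\max_i\|\varphi(a_i)-\varphi'(a_i)\|$. Then $\|\varphi(w)-\varphi'(w)\|\le|w|\,\mathrm{dist}(\varphi,\varphi')$. A *substitution* is an endomorphism $\Theta$ of $F$, and its length is $|\Theta|=\max_i|\Theta(a_i)|$. Juxtaposition, as in $\sigma\rho\Theta$, denotes composition.

The letter $\sigma$ always denotes a continuous homomorphism $G\to U(q)$, and $\sigma^U=U\sigma U^\dagger$. There are finitely many $\sigma$ up to conjugation. So there is $Q\ge1$ with $\|\sigma(g)-I\|\le Q\|g-I\|$ for all $\sigma$ and $g$.

The tuples that generate a dense subgroup of $G$ form an open set [22]. Let $\mathfrak B$ be a closed ball around $\rho_0$ inside this set. By compactness, for each $\zeta>0$ there is a length such that, for every $\rho\in\mathfrak B$, the words up to that length map onto a $\zeta$-net of $G$. In particular the Solovay–Kitaev theorem [17] holds uniformly on $\mathfrak B$: accuracy $2^{-k}$ is reached with length $O(k^4)$.

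We use the following *splitting fact*. If a Lie group homomorphism $\mathcal H\to G$ has surjective differential, then it has a continuous homomorphic section. Indeed, the map of Lie algebras splits by Levi's theorem, and $G$ is simply connected.

The first lemma moves a site that nearly follows a true representation closer to one. A related contraction by words, with a different target, appears in Ref. [16].

**Lemma 8.** *There are constants $\tau_0,C_1,\Lambda_1>0$ such that each $\rho\in\mathfrak B$ has a substitution $\Xi$, with $|\Xi|\le\Lambda_1$ and $\rho\Xi\in\mathfrak B$, satisfying the following. Whenever $\mathrm{dist}(\varphi,\sigma\rho)\le x\le\tau_0$, there is a unitary $U$ with*

$$\|U-I\|\le C_1x,\qquad\mathrm{dist}(\varphi\Xi,\sigma^U\rho\Xi)\le x/2.$$

*Proof.* By unitary invariance it suffices to treat one $\sigma$ from each conjugacy class. Let $\mathcal V$ be the direct sum, over these representatives, of the spaces of real linear maps $\mathfrak u(q)^r\to\mathfrak u(q)$. Let $g\in G$ act on the $\sigma$ summand by composition with $\mathrm{Ad}\,\sigma(g)$.

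Let $e_i\in\mathcal V$ have every component equal to the map $X\mapsto X_i$. The assignment $a_i\mapsto(e_i,\rho(a_i))$ extends to a homomorphism $w\mapsto(b(w),\rho(w))$ from $F$ to $\mathcal V\rtimes G$. If $\varphi(a_i)=e^{X_i}\sigma\rho(a_i)$ and $|X|=\max_i\|X_i\|$, the product rule gives

$$\varphi(w)=\big(I+b(w)_\sigma(X)+O_w(|X|^2)\big)\,\sigma\rho(w).\tag{2}$$

Let $\mathcal H$ be the closure of the image of $F$ in $\mathcal V\rtimes G$. The projection of its Lie algebra to $\mathfrak{su}(K)$ is invariant under the dense group $\rho(F)$. It is therefore either zero or everything.

Suppose it is zero. Then the identity component of $\mathcal H$ is a $G$-invariant subspace $\mathcal W\subseteq\mathcal V$. The quotient $\mathcal H/\mathcal W$ is a discrete group of isometries of the Euclidean space $(\mathcal V/\mathcal W)\oplus\mathbb C^K$. By Bieberbach's theorem, every discrete group of Euclidean isometries has an abelian subgroup of finite index [23]. Then so does $\rho(F)$, which is impossible for a dense subgroup of the connected non-Abelian group $G$.

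The splitting fact now gives a continuous homomorphism $g\mapsto(s(g),g)\in\mathcal H$. Integrating $s(gh)=s(g)+g\,s(h)$ over $h$ shows that $s(g)=v-gv$, where $v=\int s(h)\,dh$.

Choose words $w_i$ whose images are close to $(v-g_iv,g_i)$, and set $\Xi(a_i)=w_i$. We can arrange that $\rho\Xi$ lies in the interior of $\mathfrak B$, and that each component of $b(w_i)-(v-\rho(w_i)v)$ has norm less than $1/8$ as a linear map. With the same $w_i$ and $v$, both conditions persist on a neighbourhood of $\rho$.

For small $x$ we can take $|X|\le2x$. Put $U=\exp v_\sigma(X)$. Then

$$\sigma^U\rho(w_i)=\big(I+(v-\rho(w_i)v)_\sigma(X)+O(|X|^2)\big)\,\sigma\rho(w_i).$$

By Eq. (2), this differs from $\varphi(w_i)$ by at most $x/4+O(x^2)$, which is at most $x/2$ for small $x$. A finite cover of $\mathfrak B$ makes the constants uniform. ∎

Next we bring an *arbitrary* site close to a true representation. This is where randomness enters.

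**Lemma 9.** *There are constants $\tau,C_0>0$ and $\Lambda\ge1$ such that, for each $\rho\in\mathfrak B$ and integer $k\ge1$, there is a random substitution $\Theta$ with $|\Theta|\le\Lambda^k$ and $\rho\Theta\in\mathfrak B$ satisfying the following for every $\varphi$.*

*(i) If $\mathrm{dist}(\varphi,\sigma\rho)\le x\le\tau$, there is always a unitary $U$ with $\|U-I\|\le C_0x$ and $\mathrm{dist}(\varphi\Theta,\sigma^U\rho\Theta)\le2^{-k}x$.*

*(ii) With probability at least $1-2^{-k}$, some $\sigma$ satisfies $\mathrm{dist}(\varphi\Theta,\sigma\rho\Theta)\le2^{-k}\tau$.*

*Proof.* Given $(\rho,\varphi)$, the closure of $\{(\rho(w),\varphi(w)):w\in F\}$ is a compact Lie group mapping onto $G$. By the splitting fact it contains $\{(g,\sigma(g)):g\in G\}$ for some $\sigma$. Approximating each $(g_i,\sigma(g_i))$ by a word gives a substitution $\Theta'$ with

$$\rho\Theta'\in\operatorname{int}\mathfrak B,\qquad\mathrm{dist}(\varphi\Theta',\sigma\rho\Theta')<\tau_0.$$

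These conditions are open in $(\rho,\varphi)$. By compactness there is a list $\Theta_1,\dots,\Theta_N$ that contains a suitable substitution for every pair. Put $L_1=\max_i|\Theta_i|$ and $\tau=\tau_0/L_1$, and choose $j$ with $2^j\ge2L_1$.

A *round* has two stages. First apply a uniformly random $\Theta_i$ among those that keep the current $\rho$ in $\mathfrak B$. Then apply Lemma 8 $j$ times, each time for the current $\rho$. These choices do not depend on $\varphi$.

For any current $\varphi$, with probability at least $1/N$ the round ends with $\varphi$ within $\tau$ of some $\sigma\rho$. If instead the round starts within $x\le\tau$ of $\sigma\rho$, the distance after the first stage is at most $L_1x\le\tau_0$. The round then always ends within $x/2$, with $\sigma$ conjugated by a unitary of size at most $2C_1L_1x$.

Let $\Theta$ be the composition of $(N+1)k$ rounds. Summing a geometric series gives (i) with $C_0=4C_1L_1$. For (ii), the first $Nk$ rounds all fail to reach distance $\tau$ with probability at most $e^{-k}$. After a success, each of the last $k$ rounds halves the distance. ∎

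Put $\eta_1=9\eta_0^2$. Choose $L_0$ so that, for every $\rho\in\mathfrak B$, the words of length at most $L_0$ give a net of radius $\min(1/64,\eta_1/2)$.

We will use one observation twice. If $g\in G$ has size in $[t,2t]$ with $t\le\eta_0$, then

$$g\text{ has two eigenvalues at distance at least }t.\tag{3}$$

Indeed, the eigenangles of $g$ are so small that their sum, which is a multiple of $2\pi$, must vanish. So both signs occur.

**Lemma 10.** *Let $\rho\in\mathfrak B$, $0<t\le\eta_0$ and $8t^2\le\eta\le\eta_0$. Suppose $\rho(w_1)$ and $\rho(w_2)$ have sizes in $[t,2t]$. Then there are a word $v$ with $|v|\le L_0$ and a positive integer $j\le1+8\eta/t^2$ such that $\rho([w_1,vw_2v^{-1}]^j)$ has size in $[\eta,2\eta]$.*

*Proof.* Let $e_1,e_2$ be eigenvectors of $g=\rho(w_1)$ for the eigenvalues in (3). Conjugate $\rho(w_2)$ to an element $h$ whose corresponding eigenvectors are $(e_1\pm e_2)/\sqrt2$. Then $|\langle e_1|gh-hg|e_2\rangle|\ge t^2/2$.

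Replace the conjugator by some $\rho(v)$ within $1/64$ of it. This changes $h$ by at most $t/16$, and $gh-hg$ by at most $t^2/4$. By Eq. (1), the commutator has size $s\in[t^2/4,8t^2]$.

Take its first power of size at least $\eta$. The exponent is at most $1+2\eta/s$, and the size is at most $\eta+s\le2\eta$. ∎

**Proof of Proposition 4(a).** Commutators shrink words quickly, as in Refs. [15,17]. The danger is that the ratio of physical to logical size gets squared at each step. We therefore apply Lemma 9 at every step. When it succeeds, the ratio is reset to a constant. It fails rarely enough that the second moment stays bounded, much as in a threshold argument [24].

Set

$$J=73,\qquad A=\max(L_0/\eta_1,\ 8QC_0,\ 4QL_0),\qquad M=\max\big(4/\eta_1^2,\ 2(2Q+1)^2\big).$$

Fix $k$ with

$$2^{-k}\le\min\Big(\frac1{12JQ},\ \frac1{6JQA\tau},\ \frac1{2J^2M}\Big).\tag{4}$$

We construct $w$ recursively, for all $\rho\in\mathfrak B$ at once. We also maintain, for every outcome and all $\varphi$ and $\sigma$, the property

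$$\mathrm{dist}(\varphi,\sigma\rho)\le x\le\tau\quad\Longrightarrow\quad\|\varphi(w)-\sigma\rho(w)\|\le Ax\eta.\tag{5}$$

*Base case.* If $\eta_1\le\eta\le\eta_0$, take a word of length at most $L_0$ whose image under $\rho$ has size in $[\eta,2\eta]$. The moment bound and (5) follow from the choice of $M$ and $A$.

*Recursion.* If $\eta<\eta_1$, put $t=\sqrt\eta/3<\eta_0$. Sample $\Theta$ from Lemma 9, and write $\tilde\rho=\rho\Theta$ and $\tilde\varphi=\varphi\Theta$. Given $\Theta$, sample two independent words $w_1,w_2$ for $(\tilde\rho,t)$. Lemma 10 provides $v$ and $j\le J$. Define

$$w=\Theta\big([w_1,vw_2v^{-1}]^j\big).$$

Then $\rho(w)$ has size in $[\eta,2\eta]$.

Each level replaces $9\eta$ by its square root, so the base case is reached after $\log\log(1/\eta)+O(1)$ levels. Each level multiplies the length bound by a constant. This gives $|w|\le C\log^\beta(1/\eta)$.

*An estimate near true representations.* Suppose that $\mathrm{dist}(\tilde\varphi,\tilde\sigma\tilde\rho)\le y\le2^{-k}\tau$. Let $P_1,P_2$ be the images of $w_1$ and $vw_2v^{-1}$ under $\tilde\varphi$. Let $P_1',P_2'$ be their images under $\tilde\sigma\tilde\rho$; these have size at most $2Qt$. By (5) for $w_1$ and $w_2$,

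$$\|P_i-P_i'\|\le Ayt+4QL_0yt\le e:=2Ayt.$$

By (4), all four unitaries have size at most $s:=3Qt$.

Now write $[P_1,P_2]-I=(P_1P_2-P_2P_1)\,P_1^{-1}P_2^{-1}$ and pass to the primed unitaries. The first factor has norm at most $2s$ and changes by at most $4se$. The second changes by at most $2e$. So the two commutators differ by at most $8se\le6QAy\eta$. Taking $j$-th powers,

$$\|\varphi(w)-\tilde\sigma\rho(w)\|\le6JQA\,y\eta.\tag{6}$$

*Property (5).* By Lemma 9(i), Eq. (6) applies with $y=2^{-k}x$ and $\tilde\sigma=\sigma^U$. Its right side is then at most $Ax\eta/2$. Moreover,

$$\|\sigma^U\rho(w)-\sigma\rho(w)\|\le2C_0x\cdot2Q\eta\le Ax\eta/2.$$

Together these give (5).

*The second moment.* Fix any $\varphi$. On the event of Lemma 9(ii), Eqs. (4) and (6) show that $\varphi(w)$ has size at most $(2Q+1)\eta$. In every case, Eq. (1) gives

$$\|\varphi(w)-I\|\le2J\,\|\tilde\varphi(w_1)-I\|\,\|\tilde\varphi(w_2)-I\|.$$

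The event depends only on $\Theta$. Given $\Theta$, the last two factors are independent, and each has second moment at most $Mt^2$. Therefore

$$\mathbb E\|\varphi(w)-I\|^2\le(2Q+1)^2\eta^2+2^{-k}\cdot4J^2M^2t^4\le M\eta^2.\qquad∎$$

**Proof of Proposition 4(b).** When $q<K$, every $\sigma$ is trivial. Put $J'=1+8/\eta_0$. Sample $\Theta$ from Lemma 9, and take a word $w'$ of length at most $L_0$ such that $\rho\Theta(w')$ has size in $[\eta_0,2\eta_0]$. For a large constant $k$, the word $w=\Theta(w')$ satisfies

$$\mu_0:=\sup_\varphi\mathbb E\|\varphi(w)-I\|\le(L_0\tau+2)2^{-k}\le1/(4J').$$

Repeatedly combine two independent copies of the current word, using Lemma 10 with $t=\eta=\eta_0$. The logical size stays in $[\eta_0,2\eta_0]$. By Eq. (1), the corresponding suprema obey $\mu_{h+1}\le2J'\mu_h^2$, so $\mu_h\le2^{-2^h}$. The length is $2^{O(h)}$. Take $h=\lceil\log\log(1/\eta)\rceil$. ∎

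**Proof of Theorem 5.** Suppose $2^k>n$. By Lemma 9(ii) for $\rho_0$ and a union bound, there are $\Theta$ and $\sigma_1,\dots,\sigma_n$ with $\mathrm{dist}(\varphi_l\Theta,\sigma_l\rho_0\Theta)\le2^{-k}\tau$ for all $l$.

Let $D(g)$ be the error with which $\bigotimes_l\sigma_l(g)$ implements $g$. Implementation errors are subadditive under products and unchanged by inversion. Hence $D(\rho_0\Theta(a_i))\le\Lambda^k\delta+n\tau2^{-k}$. Also $D(g)\le(nQ+1)\|g-I\|$. The Solovay–Kitaev theorem for $\rho_0\Theta\in\mathfrak B$ now gives

$$\delta_{\rm global}\le Ck^4\big(\Lambda^k\delta+n2^{-k}\big).$$

For $k\ge1$ with $2^k\le n$, this holds trivially.

If $0<\delta<1$, take $k=\lceil\log(1/\delta)/\log(2\Lambda)\rceil$. This proves the theorem with $b=1/(2\log(2\Lambda))$. If $\delta=0$, let $k\to\infty$ and use compactness of the set of representations. The case $\delta=1$ is trivial. ∎

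### Environment method

In proving Theorems 1–3 and 6 we may assume that $\delta$ is below a small constant, since otherwise they hold after decreasing $c$. Let $V:L\to S\otimes R$ be a Stinespring isometry of $\mathcal E$. The next lemma does not use the product form of the $U_i$.

**Lemma 11.** *There are $\rho\in\mathfrak B$ and a unitary representation $u$ of $F$ on $R$ with the following property. The representation $\Pi$ defined by $\Pi(a_i)=U_i\otimes u(a_i)$ satisfies, for every word $w$,*

$$\|V^\dagger\Pi(w)V-\rho(w)\|\le2K|w|^2\delta^2.$$

*Proof.* Put $\delta_1=\sqrt{2K}\,\delta$. Uhlmann's theorem, applied to the Choi states, gives unitaries $u(a_i)$ such that $\Pi(a_i)V-Vg_i$ has Hilbert–Schmidt norm at most $\delta_1$.

Let $B_i=V^\dagger\Pi(a_i)V$. Then $\|B_i-g_i\|\le\delta_1$, and

$$\|I-B_i^\dagger B_i\|=\|(I-VV^\dagger)\Pi(a_i)V\|^2\le\delta_1^2.$$

Let $\rho(a_i)$ be the unitary polar factor of $B_i$, so that $\|B_i-\rho(a_i)\|\le\delta_1^2$. Multiplying $u(a_i)$ by a phase $1+O(\delta)$ makes $\det\rho(a_i)=1$ and preserves this last estimate. For small $\delta$ we have $\rho\in\mathfrak B$.

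Put $\Delta(w)=\Pi(w)V-V\rho(w)$ and $E(w)=V^\dagger\Delta(w)$. For a letter or inverse letter $a$ we have $\|E(a)\|\le\delta_1^2$. Expanding $\Delta(a)^\dagger\Delta(a)$ then gives $\|\Delta(a)\|^2\le2\delta_1^2$. By telescoping, $\|\Delta(w)\|\le\sqrt2\,|w|\delta_1$. Finally,

$$E(aw)=E(a)\rho(w)+\rho(a)E(w)+\Delta(a^{-1})^\dagger\Delta(w).$$

So $\|E(aw)\|\le\|E(w)\|+(2|w|+1)\delta_1^2$, and induction completes the proof. ∎

Let $W$ be a Stinespring isometry of $\mathcal N$, with environment $R'$. For unit vectors $\psi_0,\psi_1\in L$ and an operator $O$ on $SR$, write

$$\langle O\rangle_b=\langle\psi_b|V^\dagger OV|\psi_b\rangle,\qquad\chi(O)=|\langle O\rangle_0-\langle O\rangle_1|.$$

The following is a standard form of the principle that the environment of an accurate code learns little [3,25].

**Lemma 12.** *Let $Z$ act on $RR'$, with $W^\dagger ZW=O$ and $\|ZW\|,\|Z^\dagger W\|\le m$. Then $\chi(O)\le4\sqrt{2K}\,m\,\varepsilon$.*

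*Proof.* Let $X$ be $WV$ followed by a dilation of an optimal recovery. By Uhlmann's theorem for the Choi state, $\|X-I_L\otimes|\omega\rangle\|\le\sqrt{2K}\,\varepsilon$ for some unit vector $\omega$.

Put $\Omega_0=X\psi_0$. Let $\Omega_1$ be $X\psi_1$ followed by a unitary on $L$ that takes $\psi_1$ to $\psi_0$. Then $\|\Omega_0-\Omega_1\|\le2\sqrt{2K}\,\varepsilon$, and

$$\langle O\rangle_0-\langle O\rangle_1=\langle\Omega_0|Z|\Omega_0-\Omega_1\rangle+\langle\Omega_0-\Omega_1|Z|\Omega_1\rangle.$$

Apply the Cauchy–Schwarz inequality. ∎

**The charge of a word.** Take $\rho$ from Lemma 11, and let $\eta\le\eta_0$. By Proposition 4(a), some outcome $w$ satisfies

$$\sum_l\|\varphi_l(w)-I\|^2\le Mn\eta^2.\tag{7}$$

Put $\xi=2K|w|^2\delta^2=O(\delta^2\log^{2\beta}(1/\eta))$. We will prove the theorems with $\gamma=2\beta$.

By (3), $\rho(w)$ has unit eigenvectors $\psi_0,\psi_1$ whose eigenvalues satisfy $|\lambda_0-\lambda_1|\ge\eta$ and $|\lambda_b-1|\le2\eta$. Lemma 11 gives

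$$|\langle\Pi(w)\rangle_b-\lambda_b|\le\xi.\tag{8}$$

Write $\varphi_l(w)=e^{ih_l}$ and $u(w)=e^{iY}$, where $h_l$ and $Y$ have spectra in $[-\pi,\pi]$. Put $H=\sum_lh_l$ and $T=H+Y$. Then $H$ and $Y$ commute, and $\Pi(w)=e^{iT}$. With $M_1=\pi\sqrt M/2$, Eq. (7) gives

$$\|H\|\le\Big(n\sum_l\|h_l\|^2\Big)^{1/2}\le M_1n\eta.\tag{9}$$

Since $0\le1-\operatorname{Re}\lambda_b\le2\eta^2$, Eq. (8) implies

$$\langle1-\cos T\rangle_b\le2\eta^2+\xi,\qquad\chi(\sin T)\ge\eta-2\eta^2-2\xi.$$

Consequently, for Hermitian $O$,

$$\pm(O-\sin T)\le C_2(1-\cos T)\quad\Longrightarrow\quad\chi(O)\ge\eta-(2+4C_2)(\eta^2+\xi).\tag{10}$$

**Proof of Theorem 1.** Let $W_1$ be a dilation of $\mathcal N_1$. The Kraus span assumption gives a constant $\kappa$ such that every single-site operator $x$ equals $W_1^\dagger zW_1$ for some environment operator $z$ with $\|z\|\le\kappa\|x\|$.

*Random local noise.* Take $\eta=c_0/n$ for a small constant $c_0$, so that the right side of Eq. (9) is at most 1. Then $\|T\|\le\pi+1$. On that range $|x-\sin x|\le4(1-\cos x)$, so (10) applies to $O=T$ with $C_2=4$.

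Use a dilation $W$ that records the location $l$ of the noise. Let $z_l$ correspond to $h_l$, and put

$$Z=Y+n\sum_lz_l\otimes|l\rangle\langle l|.$$

Then $W^\dagger ZW=T$. Both norms in Lemma 12 are at most $\pi+(n\sum_l\|z_l\|^2)^{1/2}\le\pi+\kappa$. Hence $\eta\le18(\eta^2+\xi)+O(\varepsilon)$. For small $c_0$ this gives $\eta=O(\varepsilon+\xi)$, which is the first bound.

*Independent noise.* Take $\eta=\eta_0/\sqrt n$ and $W=W_1^{\otimes n}$. Let $z_l$ correspond to $\varphi_l(w)-I$, and put

$$Z=u(w)\otimes\bigotimes_l(I+z_l).$$

Then $W^\dagger ZW=\Pi(w)$. Because $\varphi_l(w)+\varphi_l(w)^\dagger-2I\le0$,

$$W_1^\dagger(I+z_l)^\dagger(I+z_l)W_1\le(1+\|z_l\|^2)I.$$

The same holds with $z_l^\dagger$ in place of $z_l$. By Eq. (7), Lemma 12 applies with $m^2=\exp(\kappa^2M\eta_0^2)$. Eq. (8) now gives $\eta-2\xi\le O(\varepsilon)$, which is the second bound. ∎

**Proof of Theorem 2.** For $d\le4$, apply Theorem 1 to a single erasure, for which $\varepsilon=0$.

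For $d\ge5$ we interpolate in the charge. Interpolation is also used, for exact gates, in Ref. [13]. Here we need double nodes, so that leakage enters only through $1-\cos T$.

Take $\eta=c_0d/n$, with $c_0$ so small that Eq. (9) gives $\|H\|\le D:=d/10$. Fix an eigenvalue $y$ of $Y$. The interval $[-D-\pi,D+\pi]$ contains at most $D/\pi+2$ points $x$ with $x+y\in2\pi\mathbb Z$. Take each of them as a double node. This uses at most $d$ nodes, counted with multiplicity. Add further nodes from the same interval until there are exactly $d$.

Let $p_y$ be the Hermite interpolant of $\sin(x+y)$ at these nodes. Its degree is less than $d$. For $|x|\le D$, the nearest point $x_*$ of $2\pi\mathbb Z-y$ is a double node. The remainder formula therefore gives

$$|p_y(x)-\sin(x+y)|\le\frac{(d/5+\pi)^{d-2}}{d!}\,|x-x_*|^2\le C_2\big(1-\cos(x+y)\big).$$

The constant $C_2$ is absolute, because $d!\ge(d/e)^d$ and $|x-x_*|\le\pi$.

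Let $O=\sum_yp_y(H)\otimes P_y$, where the $P_y$ are the spectral projections of $Y$. Then (10) applies to $O$. On the other hand, $O$ is a sum of operators, each acting on $R$ and on at most $d-1$ sites. The erasure of those sites is exactly correctable, so Lemma 12 gives $\chi(O)=0$. For small $c_0$ we conclude that $\eta=O(\xi)$. ∎

**Proof of Theorem 3.** Apply Proposition 4(b) with $\eta=\eta_0/(4n)$ to the $\rho$ of Lemma 11. Some outcome $w$ has $\sum_l\|\varphi_l(w)-I\|\le\eta_0/4$. Hence $\|\Pi(w)-I\otimes u(w)\|\le\eta_0/4$.

Choose $\psi_0,\psi_1$ by (3) with $t=\eta_0$. Lemma 11 gives $\chi(u(w))\ge\eta_0/2-4K|w|^2\delta^2$. Now apply Lemma 12 with $Z=u(w)$ and $m=1$. ∎

### Removing permutations

We use three published results.

- Every transitive permutation group of degree at most $n$ has diameter at most $D_n=\exp(O(\log^4n\,\log\log n))$ with respect to every generating set [20].
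- For sufficiently small $\kappa$, a unitary-valued map $f$ on a finite group with $\|f(x)f(y)-f(xy)\|\le\kappa$ for all $x,y$ is uniformly within $2\kappa$ of a unitary representation [21].
- By Jordan's theorem, there is an integer $e=e(K)\ge1$ such that $e$-th powers commute in every finite subgroup of $U(K^2)$.

The idea of combining a diameter bound with a tree of commutators is taken from Kozma and Thom [19].

**Proof of Theorem 6.** Take $\rho$ and $\Pi$ from Lemma 11. Put $s(g)=\|\mathrm{Ad}\,g-\mathrm{id}\|$, where $\mathrm{Ad}\,g$ acts on matrices with the Hilbert–Schmidt norm. Then $s$ vanishes exactly on the centre of $G$. Fix $h_1,h_2\in G$ with $[h_1,h_2]=\mathrm{diag}(i,-i,1,\dots,1)$, so that $s([h_1,h_2])=2$.

*Step 1.* There is a constant $\kappa\in(0,1]$ such that the kernel of any finite quotient of $F$ of diameter at most $D_n$ contains a word $w$ with $|w|\le3D_n$ and $s(\rho(w))\ge\kappa$.

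Suppose not. Represent each element of the quotient by a shortest word, and apply $\mathrm{Ad}\,\rho$. The resulting map is multiplicative up to $\kappa$. By Ref. [21], $\mathrm{Ad}\,\rho$ is then within $3\kappa$, on the letters, of a representation with finite image. Jordan's theorem gives

$$s\big(\rho([x^e,y^e])\big)\le3\kappa\,\big|[x^e,y^e]\big|\quad\text{for all words }x,y.$$

Choose $x,y$ of bounded length whose images approximate $e$-th roots of $h_1,h_2$. Then the left side is at least 1. This is a contradiction for small $\kappa$.

*Step 2.* Fix $\zeta>0$. If $s(\rho(w))\ge\kappa$, then every $g\in G$ is within $\zeta$ of $\rho(w')$ for some $w'$ in the normal closure of $w$ with $|w'|=O(|w|)$.

Indeed, a noncentral element $h$ normally generates $G$. So $g$ is at distance less than $\zeta$ from a product of conjugates of $h^{\pm1}$ by elements of $\rho(F)$. This condition is open in $(\rho,h,g)$, and the triples with $s(h)\ge\kappa$ form a compact set. The number of factors and the lengths of the conjugators are therefore bounded.

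*Step 3.* The permutation parts of the $U_i$ define an action of $F$ on the sites. Step 1 gives a word in the kernel of the action on each orbit.

Given two words with $s\ge\kappa$, use Step 2 to approximate $h_1$ and $h_2$ in their respective normal closures, and take the commutator. The result lies in both normal closures and again has $s\ge\kappa$. The length grows by a constant factor.

Merging along a balanced binary tree gives a word of length $n^{O(1)}D_n$ that permutes no sites and has $s\ge\kappa$. A last use of Step 2 gives a substitution $\Theta$, of length $n^{O(1)}D_n$, such that $\rho\Theta\in\mathfrak B$ and no $\Theta(a_i)$ permutes the sites.

Each $\Pi\Theta(a_i)$ is now a product unitary. The proofs of Theorems 1–3 apply to $\rho\Theta$ and $\Pi\Theta$, with the bound of Lemma 11 multiplied by $|\Theta|^2$. ∎

### Code constructions

As in the modified thermodynamic code of Ref. [11], we correct a covariant code by a small admixture.

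Let $\mathcal E_0,\mathcal E_1$ be channels from $L$ to $m$ data sites. Let $V_0,V_1$ be dilations of them into orthogonal subspaces of an auxiliary register, and suppose $g^{\otimes m}V_0=V_0g$ for all $g\in G$. Put

$$V=\sqrt{1-\lambda}\,V_0+\sqrt\lambda\,V_1.$$

Then $\|g^{\otimes m}V-Vg\|\le2\sqrt\lambda$, so $\delta_{\rm global}^2\le4\lambda$.

The auxiliary register needs dimension at most $2K^{m+1}$. Store it in a code of distance $d$ on further sites, on which all gates act as the identity. In case (a), $O(m)$ further sites suffice, using $[[4,2,2]]$ blocks. In case (b) with $d\le m$, they suffice by the quantum Gilbert–Varshamov bound [26].

By the Knill–Laflamme conditions [27], the whole code has distance at least $d$ provided that the marginals of $(1-\lambda)\mathcal E_0+\lambda\mathcal E_1$ on any $d-1$ data sites do not depend on the input. Padding with idle sites lets us take $m=\Theta(n)$.

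**Proof of Theorem 7(a).** Take $m\equiv1\pmod K$. Let $V_0$ place the input $\psi$ at a position $j$, in uniform superposition over $j$. It records $j$ in the auxiliary register and fills the other positions with $K$-site $SU(K)$ singlets. This is a variant of the W-state code [3]. Each single-site marginal is $I/K+(\psi-I/K)/m$.

Let $\mathcal E_1$ measure the input with the POVM $K|\phi\rangle\langle\phi|\,d\phi$, and prepare $m$ copies of $(I-|\phi\rangle\langle\phi|)/(K-1)$. The mean of $|\phi\rangle\langle\phi|$ is $(I+\psi)/(K+1)$. So each single-site marginal is $I/K-(\psi-I/K)/(K^2-1)$.

The dependence on $\psi$ cancels for $\lambda=(K^2-1)/(m+K^2-1)$. ∎

**Proof of Theorem 7(b).** Take $m\ge4d$ odd, and decompose the data qubits by total spin $J$. Let $\mathbf J$ be the collective spin and $\mathbf r$ the Bloch vector of the input. All output states below are maximally mixed on the multiplicity spaces, and hence permutation invariant.

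Let $\mathcal E_0$ place the input in the spin-$\frac12$ factor, and let $V_0$ purify the multiplicity space. Let $\Phi_J^\pm$ measure a uniformly random Pauli axis, obtaining a unit vector $\mathbf e$, and prepare $(I\pm\mathbf e\cdot\mathbf J/J)/(2J+1)$ in spin $J$. The mean of $\mathbf e$ is $\mathbf r/3$.

Let $O$ be the symmetrization of an observable on at most $d-1$ sites. It is a polynomial of degree less than $d$ in the components of $\mathbf J$. The $SU(2)$ average of $OJ_z$ is therefore a polynomial of degree at most $d/2$ in $\mathbf J^2$, and this polynomial vanishes in the trivial representation. So on the spin-$J$ factor,

$$\frac{\operatorname{Tr}(OJ_z)}{2J+1}=J(J+1)\,p\big(J(J+1)\big),\qquad\deg p<d.$$

The coefficient of $r_z$ in the expectation of $O$ is thus $\frac32p(\frac34)$ for $\mathcal E_0$, and $\pm\frac13(J+1)\,p(J(J+1))$ for $\Phi_J^\pm$. The other two axes give the same formulas with their own polynomials.

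Put $h=\lfloor(m+1)/(4d)\rfloor$. For $0\le i<d$, put $x_i=(2i+1)h$ and $J_i=x_i-\frac12\le m/2$. Lagrange interpolation gives

$$p(\tfrac34)=\sum_ib_i\,p\big(J_i(J_i+1)\big),\qquad b_i=\prod_{j\ne i,\ j<d}\frac{x_j^2-1}{x_j^2-x_i^2}.$$

The product formula for the cosine gives

$$|b_i|\le\prod_{j\ge0,\ j\ne i}\Big|1-\frac{(2i+1)^2}{(2j+1)^2}\Big|^{-1}=\frac4{\pi(2i+1)}.$$

Let $c_i=9b_i/(2(J_i+1))$ and $\Gamma=\sum_i|c_i|$. Since $J_i+1\ge x_i$, we have $\Gamma\le9\pi/(4h)$. Choose

$$\mathcal E_1=\sum_{i:\,c_i\neq0}\frac{|c_i|}\Gamma\,\Phi_{J_i}^{-\operatorname{sgn}c_i},\qquad\lambda=\frac\Gamma{1+\Gamma}.$$

The dependence on $\mathbf r$ then cancels for every $O$, and $\lambda=O(d/m)$. ∎
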